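# Sampling for Online Ranking Beyond Linear Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A random λ-fraction of the items, shown in advance, lowers the competitive ratio of online feedback arc set in tournaments from Θ(n) to Θ(1/λ). The same holds for correlation clustering. This paper gives a common explanation that extends to richer comparisons. Every pair of items carries a label from a fixed finite set, and the consistent labelings form a hereditary class.

For every class with strong amalgamation, we give an O(1/λ)-competitive algorithm that discards comparisons online until no inconsistent cycle remains. If chordless cycles decide whether a partial labeling can be completed, the algorithm also maintains a fully consistent labeling at ratio O(1/λ). The constants depend only on the number of labels. These *cycle-completable* classes include rankings with ties, partial orders, bounded integer metrics and Allen's interval relations.

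The dependence on λ is optimal for every cycle-completable class outside an explicit degenerate family. For the same classes, the algorithm is optimal up to a class-dependent constant under any independent skewed sample, without knowing the sampling probabilities. Finally, we prove that the cycle-completable classes are exactly those in which trusting a pivot never creates a new inconsistency.

## 1 Introduction

Pairwise judgments rarely fit together, and a basic task is to overrule as few of them as possible. When every judgment names a winner and the output is a linear order, this is the Feedback Arc Set (FAS) problem in tournaments. When every judgment says "similar" or "dissimilar" and the output is a partition, it is correlation clustering.

Online, items arrive one at a time and decisions about earlier items are final. Both problems then have competitive ratio Θ(n). A sample changes this. Suppose a random λ-fraction of the items is available at the start. Then the Pivot algorithm of Ailon, Charikar, and Newman (2008) is O(1/λ)-competitive even if the other items arrive adversarially. Lattanzi et al. (2021) proved this for clustering, and Chen et al. (2024) proved it for ranking by a separate analysis.

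Comparisons often have more than two outcomes. Two players may be tied, two products may be incomparable, and two events may overlap in time. The two-outcome analyses rely on the fact that a pivot which overrules a comparison also determines its replacement. With more outcomes there may be several replacements. A poor choice can contradict comparisons that were correct, including comparisons with items that have not yet arrived.

This paper asks: which property of a notion of consistency lets a sample overcome the worst-case lower bound?

### 1.1 Our Contributions

We model the input as a complete graph with labels from a fixed finite set Σ, and the consistent labelings as a hereditary class 𝒞. There are two natural generalizations of FAS. The *feedback* problem discards pairs until every remaining cycle is consistent. The *repair* problem relabels pairs until the whole labeling belongs to 𝒞.

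It is not enough for 𝒞 to be defined by forbidden triangles. One such class has repair ratio Ω(n) even when half of the items are sampled (Proposition 1). The property that we use is *amalgamation*: two consistent labelings that agree on their common items can be merged.

Our main result is Theorem 2. For every amalgamation class, it gives an O(1/λ)-competitive algorithm for the feedback problem. For every *cycle-completable* class, it gives a |Σ|²(3 + 1/λ)-competitive algorithm for the repair problem. A class is cycle-completable if a partial labeling extends to a consistent one whenever each of its chordless cycles does. The algorithm keeps a list of constraints on each pair in place of a single label. We show that these lists can be pivoted without ever spoiling a consistent triangle.

We then determine the optimal dependence on λ for every cycle-completable class. The repair ratio is Θ(1/λ) unless the class is *group-like*, a degenerate case in which it is at most 3 (Theorem 3).

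Next, suppose that each item v is sampled independently with its own probability q_v. For cycle-completable classes that are not group-like, the optimal ratio is Θ(w), where w is the largest number of items whose probabilities sum to at most one (Theorem 4). The algorithm needs neither the probabilities nor an extra sample.

Finally, Theorem 5 shows that cycle-completability is equivalent to the property that makes a pivot step safe. It also gives a finite test for this property. We do not settle the repair problem for amalgamation classes that are not cycle-completable.

| Arrival Order | Upper Bound | Lower Bound |
|---|---|---|
| Offline or random order | O(1) (Theorem 2) | – |
| Adversarial | n − 2 (Theorem 1) | n − 2 (Theorem 1) |
| Uniform sample | O(1/λ) (Theorem 2) | Ω(1/λ) (Theorem 3) |
| Independent skewed sample | O(w) (Theorem 4) | Ω(w) (Theorem 4) |

Table 1: Repair ratios for any cycle-completable class that is not group-like. The O(·) bounds hide a factor |Σ|².

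### 1.2 Related Work

Online algorithms with a sample have been studied by Kaplan, Naori, and Raz (2020), Argue et al. (2022) and Hebbar et al. (2026), among others. Gupta, Kehne, and Levin (2023) reduce this model to random-order arrivals for augmentable integer programs. Our lower bounds extend the hidden-witness instances of Mathieu, Sankur, and Schudy (2010), Lattanzi et al. (2021) and Chen et al. (2024).

Charging the cost of Pivot to bad triangles is due to Ailon, Charikar, and Newman (2008). Ailon and Charikar (2011) extended pivoting to ultrametrics. The closest work to ours is the offline O(log n)-approximation for repairing real-valued metrics by Cohen-Addad et al. (2022). They clamp each distance into the interval allowed by the pivot, show that no new bad triangle appears, and bound the cost by the number of times a pair changes. We follow this outline. Our contribution to it is a clamp that exists for every amalgamation class, with no order or arithmetic on the labels.

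The algebra we use is standard in qualitative constraint reasoning. Long and Li (2015) prove that a Helly property of relations is equivalent to a distributive law, and that it makes path-consistent networks extendable. Lemma 2, the extension step in Lemma 5, and the implication (iii)⇒(i) of Theorem 5 adapt these ideas, and we include their proofs. Completion problems with cycles as obstacles also arise in the study of homogeneous structures (Aranda et al. 2017; Konečný 2018).

## 2 Preliminaries

Fix a finite set Σ of labels with an involution $a\mapsto\bar a$, which describes a comparison read in the opposite direction. A *network* G on a vertex set V assigns a label G(u,v) to each ordered pair of distinct vertices, with $G(v,u)=\overline{G(u,v)}$. A *partial network* assigns labels only to the edges of some simple graph on V.

A *class* 𝒞 is a family of finite networks that is closed under isomorphism and vertex deletion and contains all networks on at most two vertices. A partial network is *completable* if it extends to a member of 𝒞. A triangle is *bad* if it is not in 𝒞. The class is *triangle-defined* if it contains every network without bad triangles. Cycles are simple, and triangles count as chordless cycles.

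**Definition 1 (Amalgamation and Cycle-Completability).** *𝒞 is an amalgamation class if the union of any two members that agree on their common vertices is completable. It is cycle-completable if a partial network is completable whenever each of its chordless cycles is completable.*

The first condition is often called strong amalgamation. Every cycle-completable class is a triangle-defined amalgamation class, because all chordless cycles in a union of two cliques are triangles.

**Definition 2 (Feedback and Repair).** *The input is a network G on n vertices. The feedback problem asks to discard the fewest pairs so that every cycle of retained pairs is completable. The repair problem asks for a network H ∈ 𝒞 that differs from G on the fewest pairs.*

Let τ be the minimum number of pairs that meet all bad triangles of G. In both problems, τ ≤ OPT.

**Definition 3 (Semi-online Model).** *The network G is fixed in advance. The algorithm first sees the subnetwork on a uniformly random set S of λn ≥ 1 vertices and decides its pairs. The other vertices then arrive in adversarial order. Each reveals its labels to the earlier vertices, and the algorithm irrevocably decides those pairs. In the fully online model, S is empty.*

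An algorithm is ρ-competitive if 𝔼[ALG] ≤ ρ·OPT on every instance. Our upper bounds allow the arrival order to depend on S and on the algorithm's random choices.

**Products of labels.** For X, Y ⊆ Σ, let XY be the set of labels N(u,w) over all triangles N ∈ 𝒞 with N(u,v) ∈ X and N(v,w) ∈ Y. We identify a label with its singleton. The product is monotone, and $\overline{XY}=\bar Y\bar X$. Reading one triangle in three ways gives

$$XY\cap Z\neq\emptyset\iff Y\cap \bar XZ\neq\emptyset\iff X\cap Z\bar Y\neq\emptyset. \tag{1}$$

If all products of two labels are nonempty, then for every label c and every Y ⊆ Σ,

$$Y\subseteq \bar c\,(cY)\qquad\text{and}\qquad Y\subseteq (Yc)\,\bar c. \tag{2}$$

Indeed, for b ∈ Y choose d ∈ cb. Then $b\in\bar c d$ by (1). The second inclusion is symmetric.

Suppose also that the product is associative. A *path set* is a product $a_1\cdots a_k$ of k ≥ 1 labels. There are at most $2^{|\Sigma|}$ path sets, and they are closed under products and bars. A cycle is *balanced* if, for two distinct vertices x and y on it, the two paths from x to y have intersecting products. The choice of x and y does not matter, since (1) moves an edge from one path to the other.

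**Lemma 1.** *In an amalgamation class, products of labels are nonempty, the product is associative, and a cycle is completable if and only if it is balanced.*

*Proof.* Amalgamating two edges over a vertex shows that ab ≠ ∅. Now fix a triangulation of a labeled cycle. A completion of the cycle labels the chords so that all triangles of the triangulation are in 𝒞. Conversely, given such chord labels, we complete the cycle by amalgamating the triangles one at a time. The two triangulations of a 4-cycle give (ab)d = a(bd). A fan triangulation gives the last claim. ∎

The implication from completable to balanced did not use amalgamation.

**Lemma 2.** *Let 𝒞 be cycle-completable.*

*(a) Pairwise intersecting path sets have a common label.*

*(b) If $\{X_i\}$ and $\{Y_j\}$ are nonempty families of pairwise intersecting path sets, then $\bigcap_{i,j}X_iY_j=(\bigcap_iX_i)(\bigcap_jY_j)$.*

*Proof.* (a) Join two vertices u and v by internally disjoint paths, one for each distinct set, with that set as its product. At most one path is a single edge, since distinct singletons are disjoint. All cycles are balanced, so a completion exists. Its label on (u,v) lies in every set.

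(b) The inclusion ⊇ follows from monotonicity. Let c lie in every $X_iY_j$. By (1), the sets $X_i$ and $c\bar Y_j$ together form a pairwise intersecting family, so they have a common label a. By (1) again, $\bar ac$ meets every $Y_j$. Hence some $b\in\bar ac$ lies in every $Y_j$, and c ∈ ab. ∎

We call statement (a) the *Helly property*. Theorem 5 shows that a triangle-defined class is cycle-completable if its products are nonempty and associative and it has the Helly property. This verifies the following examples. The first three items are classical amalgamation classes.

- **Linear orders, rankings with ties, and partitions.** Every path set is a singleton or Σ.
- **Partial orders.** The path sets are intervals of the sequence (<, incomparable, >).
- **Metrics and ultrametrics with distances in {1,…,L}.** The path sets are integer intervals.
- **Allen's interval relations and the region calculi RCC5 and RCC8.** Their composition tables are associative and have no empty entries. The relations generated by their basic relations have the Helly property (Long and Li 2015, Propositions 2 and 3 and Theorem 1).
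- **Coordinatewise products of cycle-completable classes**, such as rankings under several criteria. These satisfy Definition 1 directly.

Finally, call 𝒞 *group-like* if any two products of two labels are equal or disjoint. Partitions into at most two parts are an example. Linear orders are not, since both {<} and Σ are such products.

## 3 Online Feedback and Repair

One algorithm serves the fully online model (Section 3.2) and the semi-online model (Section 3.3). Only the order in which it takes its pivots differs. Unless stated otherwise, 𝒞 is an amalgamation class.

### 3.1 Algorithmic Framework

A *list* is a nonempty family of pairwise intersecting path sets that is closed upward among path sets. The algorithm keeps a list I(u,v) for every ordered pair, with $I(v,u)=\{\bar X:X\in I(u,v)\}$. A member X of the list is read as the claim that the label of (u,v) lies in X. Initially, I(u,v) consists of all path sets containing G(u,v). Products of lists are taken member by member.

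**Definition 4 (Closed Triangle).** *A triangle is closed if I(x,y)I(y,z) ⊆ I(x,z) for every ordering x, y, z of its vertices. Otherwise it is open.*

Initially, the open triangles are exactly the bad triangles of G.

Fix a pivot p and distinct vertices u, v ≠ p. Define two families of path sets, the *forced* sets and the *admissible* sets:

$$F_p(u,v)=\{X:\ X\supseteq UW\text{ for some }U\in I(u,p),\ W\in I(p,v)\},$$

$$A_p(u,v)=\{X:\ I(p,u)X\subseteq I(p,v)\ \text{ and }\ X\,I(v,p)\subseteq I(u,p)\}.$$

By Definition 4, the triangle puv is closed exactly when $F_p(u,v)\subseteq I(u,v)\subseteq A_p(u,v)$. The *plain pivot step* at p updates all pairs that avoid p by

$$I'(u,v)=F_p(u,v)\ \cup\ \big(I(u,v)\cap A_p(u,v)\big). \tag{3}$$

We use plain steps for the feedback problem.

For the repair problem we assume that 𝒞 is cycle-completable. The *core* of a list is the intersection of its members, which is nonempty by Lemma 2(a). To *saturate* a list is to replace it by all path sets containing its core. The initial lists are saturated. A *saturated pivot step* applies (3) and then saturates every list.

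**Lemma 3.** *Both kinds of pivot step at p produce lists and have the following properties.*

*(a) Every triangle containing p becomes closed, and every closed triangle stays closed.*

*(b) The lists of pairs containing p do not change. The list of any other pair uv changes if and only if puv was open.*

*Proof.* Consider the plain step first. Both $F_p$ and $A_p$ are closed upward and are compatible with reversing the pair. Also, $F_p$ is nonempty.

*Forced sets are admissible.* Let X ⊇ UW with U ∈ I(u,p) and W ∈ I(p,v). Take any U′ ∈ I(u,p) and a label c ∈ U ∩ U′. By (2),

$$\overline{U'}X\supseteq \bar c\,c\,W\supseteq W,$$

so $\overline{U'}X\in I(p,v)$. The other condition of admissibility is symmetric. Therefore $F_p\subseteq I'\subseteq A_p$, and puv becomes closed.

*The members of I′(u,v) intersect pairwise.* Two members of the old list intersect. It remains to compare a forced set containing UW with an admissible set X. Both $\bar UX$ and W belong to I(p,v), so they intersect. By (1), X meets UW.

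*Closed triangles stay closed.* Let xyz be a closed triangle that avoids p. Take X ∈ I′(x,y) and Y ∈ I′(y,z). Both are admissible. We show that XY ∈ I′(x,z) in three cases.

- Suppose X and Y both belong to the old lists. Then XY ∈ I(x,z). Moreover, I(p,x)XY ⊆ I(p,y)Y ⊆ I(p,z), and XY I(z,p) ⊆ X I(y,p) ⊆ I(x,p). So XY is admissible and is kept.
- Suppose X ⊇ UW with U ∈ I(x,p) and W ∈ I(p,y). Since Y is admissible, WY ∈ I(p,z). So XY ⊇ U(WY) is forced.
- Suppose Y ⊇ UW with U ∈ I(y,p) and W ∈ I(p,z). Since X is admissible, XU ∈ I(x,p). So XY ⊇ (XU)W is forced.

This proves (a) for the plain step.

Saturation clearly produces lists, and it also preserves closed triangles. Let xyz be closed, and let path sets X and Y contain the cores of I(x,y) and I(y,z). By Lemma 2(b), XY contains the intersection of all members of I(x,y)I(y,z). These members belong to I(x,z), so XY contains the core of I(x,z).

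For (b), neither step alters a list at p. If puv is closed, the step leaves I(u,v) unchanged. If it is open, it becomes closed, so I(u,v) must have changed. ∎

We pivot once on every vertex. By Lemma 3, all triangles containing a past pivot p remain closed. Hence the lists at p are final, and

$$F_p(u,v)\subseteq I(u,v)\subseteq A_p(u,v)\quad\text{at all later times.} \tag{4}$$

**Lemma 4.** *The list of a pair changes at most h times, where $h=2^{|\Sigma|}$ for plain steps and $h=|\Sigma|^2$ for saturated steps.*

*Proof.* For plain steps, (4) shows that an added set is never removed and a removed set is never added again.

For saturated steps, let R be the current core of the pair. Let T be the intersection of all sets forced on the pair so far, with T = Σ at the start. By (4), ∅ ≠ R ⊆ T. Consider a step that changes the list.

If some newly forced set is missing from the old list, that set does not contain R, so T shrinks. This happens at most |Σ| − 1 times. Otherwise the new list is a proper saturated sublist of the old one, so R grows. This happens at most |Σ| − 1 times in a row. The total is at most (|Σ| − 1) + |Σ|(|Σ| − 1) < |Σ|². ∎

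The final list of uv depends only on G(u,v) and on the final lists joining u and v to the pivots that precede both. The process can therefore be run online, as in Algorithm 1.

> **Algorithm 1: List Pivot**
>
> **Input:** Vertices $v_1,\dots,v_n$, presented in this order.
>
> **for** j = 1, …, n **do**
>
> 1. **for** i = 1, …, j − 1 **do**
>    - Initialize $I(v_i,v_j)$ from $G(v_i,v_j)$.
>    - Apply to this pair the pivot steps at $v_1,\dots,v_{i-1}$, in order.
> 2. *Feedback:* discard each pair $v_iv_j$ with i < j whose list changed.
> 3. *Repair:* extend H to $v_j$ so that H ∈ 𝒞 and each $H(v_i,v_j)$ lies in the core of $I(v_i,v_j)$.

We say that a triangle *fires* if it is open when one of its vertices becomes the pivot. By Lemma 3, only bad triangles of G fire, and each fires at most once.

**Lemma 5.** *Algorithm 1 solves the feedback problem for every amalgamation class, and the repair problem for every cycle-completable class. Its cost is at most the number of triangles that fire. For fixed 𝒞, it takes O(n²) time per vertex.*

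*Proof.* All triangles are closed with respect to the final lists.

*Feedback.* Let $u_0,\dots,u_k$ be a cycle of retained pairs, and put $a_i=G(u_{i-1},u_i)$. Each singleton $\{a_i\}$ is in the list of its pair. Induction on i gives $a_1\cdots a_i\in I(u_0,u_i)$. The list of $u_0u_k$ is its initial list, so $G(u_0,u_k)\in a_1\cdots a_k$. The cycle is balanced and hence completable.

*Repair.* Suppose that H ∈ 𝒞 on the earlier vertices, with every label in its core, and let v be the new vertex. For each earlier vertex u and each X ∈ I(u,v), attach to H a path from u to v with product X and fresh interior vertices. For each u, at most one of these paths is a single edge.

We check the chordless cycles of this partial network. A cycle that avoids v lies in H and is completable. A cycle through v uses two attached paths, say for X ∈ I(u,v) and Y ∈ I(w,v).

- If u = w, the cycle is balanced because X meets Y.
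- If u ≠ w, the cycle is chordless only if it closes with the edge uw. Since $X\bar Y\in I(u,w)$, we have $H(u,w)\in X\bar Y$. The cycle is again balanced.

So a completion exists. Its label on (u,v) lies in every member of I(u,v), which gives the required extension.

To find it, add the missing edges uv one at a time, each with a label that keeps the two kinds of cycle above balanced. Such a label exists because the current partial network is completable. Each choice takes O(n) tests. Step 1 takes O(n²) constant-time updates.

*Cost.* A pair whose list never changes has core {G(u,v)} and costs nothing. Every change of a list is caused by a firing, and each firing changes one list. ∎

### 3.2 Fully Online Model

Without a sample, Algorithm 1 pivots in arrival order.

**Theorem 1.** *Let 𝒞 be cycle-completable and not group-like, and let n ≥ 3. The optimal competitive ratio of fully online repair is exactly n − 2, even for randomized algorithms.*

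The upper bound follows from Lemma 5, since there are at most (n − 2)τ bad triangles. The lower bound is the case |Z| = n − 2 of the next lemma.

**Lemma 6.** *Let 𝒞 be cycle-completable and not group-like. Let Z ⊆ V with 1 ≤ |Z| ≤ n − 2. There is a repair instance with OPT = 1 on which every algorithm with a finite competitive ratio almost surely pays at least |Z| whenever the sample misses Z.*

*Proof.* Choose products $a_1a_2$ and $b_1b_2$, a label $c^*$ in both, and a label $c\in a_1a_2\setminus b_1b_2$. Fix two vertices x, y ∉ Z. Amalgamating triangles over xy gives a network N ∈ 𝒞 on V with $N(x,y)=c^*$ and

$$(N(x,v),N(v,y))=\begin{cases}(b_1,b_2)&v\in Z,\\ (a_1,a_2)&v\notin Z\cup\{x,y\}.\end{cases}$$

Obtain G by changing the label of (x,y) to c. The bad triangles are exactly xyz for z ∈ Z, so OPT = 1. The vertices of Z arrive last.

The subnetwork on V∖Z belongs to 𝒞, and by amalgamation it extends to a member of 𝒞 on V. That member is an instance with optimum zero. If the sample misses Z, the algorithm cannot distinguish it from G before Z arrives, so it must copy G on V∖Z. For every z ∈ Z, it must then relabel xz or yz. ∎

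### 3.3 Semi-online Feedback and Repair

Algorithm 1 now takes the vertices of S first, in uniformly random order, and then the others as they arrive.

**Theorem 2.** *In the semi-online model, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{ALG}]\le h\Big(3+\frac1\lambda\Big)\tau\le h\Big(3+\frac1\lambda\Big)\mathrm{OPT}$$

*in each of the following cases:*

*(a) the feedback problem for any amalgamation class, with $h=2^{|\Sigma|}$;*

*(b) the repair problem for any cycle-completable class, with $h=|\Sigma|^2$.*

*Offline, or if all vertices arrive in uniformly random order, the bound improves to 3hτ.*

**Notation and Analysis Framework.** We analyze the equivalent process in which each pivot updates all pairs of V. Let s = λn. Fix a set B of τ pairs that meets every bad triangle, and fix e ∈ B. Let $X_t$ be the number of open triangles containing e after t pivots. By Lemma 3, $X_t$ never increases. For t ≤ s, it does not depend on the adversary's order.

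Let $N_e(S)$ and $N_e(V\setminus S)$ count the triangles containing e that fire at sampled and unsampled pivots, respectively. Lemma 5 gives

$$\mathrm{ALG}\le\sum_{e\in B}\big(N_e(S)+N_e(V\setminus S)\big).$$

**Lemma 7.** $\mathbb E[N_e(S)]\le 3h$.

*Proof.* For t < s, the next pivot is uniform among the n − t remaining vertices. An open triangle contains no past pivot, so all three of its vertices are candidates. By Lemma 3(b), the list of e changes at this step with conditional probability $X_t/(n-t)$. Lemma 4 then gives

$$\sum_{t=0}^{s-1}\frac{\mathbb E[X_t]}{n-t}\le h. \tag{5}$$

Each open triangle containing e fires at this step with probability 3/(n − t). Thus $\mathbb E[N_e(S)]$ is three times the left side of (5). ∎

**Lemma 8.** $\mathbb E[N_e(V\setminus S)]\le h/\lambda$.

*Proof.* A triangle that fires after the sample was open after s pivots. So $N_e(V\setminus S)\le X_s$ for every arrival order. Each term of (5) is at least $\mathbb E[X_s]/n$, and hence $\mathbb E[X_s]\le hn/s$. ∎

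Summing Lemmas 7 and 8 over B proves Theorem 2. When the entire pivot order is uniformly random, Lemma 7 with s = n accounts for every firing.

**Remark.** For linear orders and partitions, (3) is the usual Pivot rule and a pair changes at most once. The proof then gives the ratio 3 + 1/λ, which is the bound of Chen et al. (2024) for FAS. The theorem also has a structural consequence. In every cycle-completable class, the repair optimum lies between τ and 3|Σ|²τ, although removing all bad triangles can leave arbitrarily long inconsistent cycles.

**Hardness Result.** The next theorem completes the picture for cycle-completable classes.

**Theorem 3.** *Let 𝒞 be cycle-completable and let n ≥ 4. If 𝒞 is not group-like, every semi-online repair algorithm has competitive ratio at least $\frac12\lfloor 1/(2\lambda)\rfloor$. If 𝒞 is group-like, there is a 3-competitive algorithm.*

*Proof.* For the first claim we may assume λ ≤ 1/2. Apply Lemma 6 with |Z| = ⌊1/(2λ)⌋ ≤ n/2. The sample misses Z with probability at least 1 − λ|Z| ≥ 1/2.

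For the second claim, choose p uniformly from S and keep all labels at p. For any other pair, keep G(u,v) if it lies in G(u,p)G(p,v). Otherwise replace it by any label of this set.

All triangles at p are now in 𝒞. For another triangle uvw, amalgamating puv and pvw shows that H(u,v)H(v,w) meets G(u,p)G(p,w). The two sets are therefore equal, and they contain H(u,w). Thus H ∈ 𝒞. The cost is the number of bad triangles at p, whose expectation is at most 3(n − 2)τ/n. ∎

Forbidden triangles alone do not give such guarantees.

**Proposition 1.** *There is a triangle-defined class with four labels for which every semi-online repair algorithm has competitive ratio at least (1 − λ)⌊(n − 3)/2⌋.*

*Proof.* Use undirected labels 0, 1, 2, 3. Forbid the triangles with labels (1,3,3), and those with labels (1,2,c) for c ≠ 3. Take vertices x, y, z and disjoint sets A and A′ of ⌊(n − 3)/2⌋ further vertices each. Assign labels as follows.

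- Label 1 goes on xy, on the pairs from x to A, and on the pairs from y to A′.
- Label 2 goes on the pairs from z to A ∪ A′.
- Label 3 goes on xz and yz.
- Label 0 goes on all other pairs.

Relabeling xy with 0 repairs the network, so OPT = 1.

With probability 1 − λ the vertex z is unsampled, and we let it arrive last. Until then the algorithm must copy the input, because giving label 0 to all pairs at z would make the optimum zero. It must then relabel xz or yz. This forces it to relabel all pairs from z to A or all pairs from z to A′. ∎

## 4 Skewed Sampling Model

Now each vertex v enters S independently with probability $q_v$. Chen et al. (2024) assume that these probabilities are known, and draw extra vertices to simulate a uniform sample. We determine what the skewed sample is worth by itself. Define

$$w=\max\Big\{|Z|:\ Z\subseteq V,\ \sum_{v\in Z}q_v\le1\Big\}.$$

**Theorem 4.** *Run Algorithm 1 on S in uniformly random order, followed by the arrival order. In both cases of Theorem 2, it is 14hw-competitive. If 𝒞 is cycle-completable and not group-like, and n ≥ 4, then every repair algorithm has ratio at least ⌊w/2⌋/2, even if it knows the probabilities.*

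**Algorithmic Intuition.** All but w vertices are sampled at rate at least about 1/w. The three vertices of an open triangle are no longer equally likely to become the pivot, but the imbalance is only a factor O(w). We already lose this factor in the online phase.

*Proof.* Put μ = 1/(w + 1). Call v *light* if $q_v\le\mu$, and *heavy* otherwise. There are at most w light vertices.

Give each sampled vertex an independent uniform time in [0,1], and pivot in order of time. Conditioned on the history, a vertex v that has not yet been a pivot becomes one at time t at rate $q_v/(1-q_vt)$. For t ≤ 1/2, this rate lies between $q_v$ and 2.

Fix e ∈ B, with B as in Section 3.3. Let $Y_t$ count the open triangles at time t that consist of e and a heavy third vertex. Each such third vertex changes the list of e if it becomes the pivot. Lemma 4 gives

$$\mu\int_0^{1/2}\mathbb E[Y_t]\,dt\le h.$$

Since $Y_t$ never increases, also $\mathbb E[Y_{1/2}]\le 2h/\mu$.

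At most w triangles containing e have a light third vertex. The firings of the others fall into three groups.

- The third vertex causes at most h of them by time 1/2, by Lemma 4.
- The two ends of e cause at most $4\int_0^{1/2}\mathbb E[Y_t]\,dt\le4h/\mu$ of them by time 1/2, in expectation.
- At most $Y_{1/2}$ of them occur later.

The expected total is at most w + h + 6h(w + 1) ≤ 14hw. Summing over B proves the upper bound.

For the lower bound we may assume w ≥ 2. Let Z consist of the ⌊w/2⌋ vertices with the smallest probabilities. Their probabilities sum to at most 1/2, so the sample misses Z with probability at least 1/2. Apply Lemma 6. ∎

For the classes in the lower bound, ratio O(1/λ) is thus achievable exactly when all but O(1/λ) vertices have $q_v=\Omega(\lambda)$. For example, no extra sample is needed when half of the probabilities equal λ/2 and half equal 3λ/2.

## 5 The Reach of Pivoting

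A pivot step keeps every comparison involving p and overrules only the pairs that directly contradict p. For this to create no new inconsistency, the pairs that remain from a consistent network must be consistent together with p.

**Definition 5 (Pivot Property).** *𝒞 has the pivot property if the following holds for every partial network N with a vertex p adjacent to all other vertices. If N − p is completable and every triangle of N containing p is in 𝒞, then N is completable.*

**Theorem 5.** *For any class 𝒞 over a finite label set, the following are equivalent.*

*(i) 𝒞 is cycle-completable.*

*(ii) 𝒞 has the pivot property.*

*(iii) 𝒞 is triangle-defined, its products of labels are nonempty and associative, and its path sets have the Helly property.*

For a class given by its allowed triangles, (iii) is a finite test.

*Proof.* **(i)⇒(ii).** A chordless cycle of N either avoids p or is a triangle containing p.

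**(ii)⇒(iii).** Induction on the number of vertices shows that 𝒞 is triangle-defined.

Next consider two members of 𝒞 on W ∪ {u} and W ∪ {v} that agree on W. Their union is completable by induction on |W|. The case W = ∅ is trivial, and otherwise we apply the pivot property to any p ∈ W. For two arbitrary members that agree on their common vertices, number the private vertices of each and fill in the missing pairs in lexicographic order. Each step is of the form just treated. So 𝒞 is an amalgamation class, and Lemma 1 applies.

It remains to prove the Helly property. Let $K_1,\dots,K_m$ be distinct path sets with nonempty intersection K. We claim that for every label a,

$$aK=\bigcap_i aK_i. \tag{6}$$

Only ⊇ needs proof, so let b lie in every $aK_i$. Join u to v by internally disjoint paths with products $K_1,\dots,K_m$. This partial network is completable: give (u,v) a label from K and amalgamate completions of the resulting balanced cycles.

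Add a vertex p with label a on (p,u) and label b on (p,v). Since $b\in aK_i$, we can label the pairs from p to the interior of the i-th path so that all triangles of this fan are in 𝒞. The pivot property now gives a completion. Its label c on (u,v) lies in K and satisfies b ∈ ac. This proves (6).

Applying (6) repeatedly gives $MK=\bigcap_iMK_i$ for every path set M. Suppose that a path set L meets every $K_i$. If L is a singleton, it meets K. Otherwise write L = Mb for a path set M and a label b. By (1),

$$b\in\bigcap_i\bar MK_i=\bar MK,$$

and so L meets K. The Helly property follows by induction on the number of sets.

**(iii)⇒(i).** Let N be a partial network whose chordless cycles are completable, and hence balanced. Then all its cycles are balanced, by induction on length. Indeed, a chord splits a cycle into two shorter balanced cycles, so its label lies in the products of both paths between its ends.

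We next show that *the label of an edge (x,y) lies in the product along every walk from x to y*. For paths this holds by balance. A walk that repeats a vertex contains a closed subwalk that is either a cycle or an edge traversed back and forth. The product along this subwalk contains $c\bar c$, where c is its first label. By (2), deleting the subwalk can only shrink the product of the walk. Repeating this reduces the walk to a path.

Now let u and v be nonadjacent, and take two paths from u to v. Let the first have product P. Let the second have product bQ, where b is the label of its first edge. Following the first path and then the rest of the second path backward gives a walk between the ends of that edge. Hence $b\in P\bar Q$, and P meets bQ by (1).

By the Helly property, some label lies in the product of every path from u to v. If there is no such path, any label will do. Assigning this label to (u,v) keeps all cycles balanced. We continue until the network is complete. It then has no bad triangle, so it belongs to 𝒞. ∎

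## 6 Conclusion

The benefit of a sample for online ranking does not depend on the output being a linear order. Over any fixed finite label set, amalgamation suffices to remove all inconsistent cycles at ratio O(1/λ). Cycle-completability suffices to maintain a consistent solution at the same order of cost, and it is exactly the condition under which a pivot step is safe.

We leave open the repair problem for the remaining amalgamation classes, some of which are triangle-defined. For example, use labels in ℤ₇ with $\bar a=-a$, and allow a triangle if the labels around it sum to −1, 0 or 1. This class has amalgamation, because pairwise intersecting arcs of three residues share a residue. Its path sets include all arcs of five residues, which violate the Helly property. Theorem 2(a) applies to this class, but Theorem 2(b) does not. It would be interesting to know whether every triangle-defined amalgamation class admits O(1/λ)-competitive repair.
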